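# A Short Proof of the Astuteness Bound for SHAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan et al. (2024) state that if a predictor on $\mathbb R^d$ is $L$-Lipschitz on nearby pairs with probability at least $1-\alpha$, then its SHAP explanations are $2d^{1/p}L$-Lipschitz on nearby pairs with probability at least $1-\beta$. Here $\beta\ge\alpha$, and $\beta\to\alpha$ under a condition on the data. We prove this in a few lines, with the same constant, an explicit $\beta$ and no auxiliary lemma. One qualification is unavoidable. The original paper gives its condition both as a formula and in words, and the two versions differ. We prove the limit under the formula. Under the worded version we show that it is false for every valid choice of $\beta$, and we give two sufficient conditions that can be used in its place.

## 1 INTRODUCTION

Feature attributions are a common way to inspect a black-box model. They are hard to trust if two almost identical inputs receive very different attributions, so it is natural to ask whether an explainer inherits the smoothness of the model.

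The main theorem of Khan et al. (2024, Theorem 1) addresses this question for SHAP, assuming only that the model is smooth with high probability. Its proof rests on a lemma that splits the data by sparsity, counts masks, reweights the pieces and solves a linear program. In this paper we avoid those steps by working with one quantity: the largest change in the prediction over all masks.

**Contributions:**

- We prove the SHAP bound from two observations. An average is at most a maximum, and masking two points of a coordinate axis either keeps both or sends both to zero.
- We show that the limit $\beta\to\alpha$ fails if one assumes only that zero coordinates are rare. This appears to be the reading its authors intended. In that reading the theorem is false, and we do not claim it.
- We give two conditions that control $\beta$ for data with many nonzero coordinates, and we obtain the same $\beta$ for "remove individual" explainers and RISE.

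## 2 RELATED WORKS

**Explainers.** SHAP (Lundberg and Lee, 2017) applies the value of Shapley (1953) to predictions on masked inputs. Like RISE (Petsiuk et al., 2018) and single-feature ablation, it is a removal-based explainer in the sense of Covert et al. (2021).

**Explainer Robustness.** Alvarez-Melis and Jaakkola (2018) measured robustness by local Lipschitz constants, and Khan et al. (2024) introduced the probabilistic version studied here. The closest later work is Lin et al. (2023), who obtain the constant $2\sqrt d\,L$ for globally Lipschitz models and $p=2$. They show that masked predictions are Lipschitz, write the explainer as a $d\times 2^d$ matrix, and compute a norm of that matrix. Their theorem does not cover the probabilistic hypothesis. Simpson et al. (2024) study astuteness bounds for other explainers. We know of no other proof of the probabilistic statement for SHAP.

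Our inequality (5) is not new: it occurs in the proof of Khan et al. and, in matrix form, in Lin et al. Our simplification lies in the probabilistic step, where the observation about axes replaces the lemma of Khan et al.

**Masked Inputs.** It is well known that Shapley explanations can be changed by altering a model away from the data (Slack et al., 2020; Frye et al., 2021; Taufiq et al., 2023). Our counterexamples apply that idea to astuteness.

## 3 EXPLAINER ASTUTENESS

Fix $1\le p\le\infty$ and $r\ge0$, and write $\|\cdot\|$ for the $p$-norm. Let $f:\mathbb R^d\to\mathbb R$ be a Borel predictor, and let $x,x'$ be independent samples from a distribution $\mathcal D$. A pair is *close* if its distance is at most $r$. We write $\mathbb P_r$ for probability conditioned on $x,x'$ being close. As the definitions require, we assume that
$$q=\mathbb P[\|x-x'\|\le r]>0 .$$

**Definition 1.** *Explainer astuteness* (Khan et al., 2024). For $\lambda\ge0$, the astuteness of an explainer $\phi:\mathbb R^d\to\mathbb R^d$ is
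$$A_{r,\lambda}=\mathbb P_r\big[\|\phi(x)-\phi(x')\|\le\lambda\|x-x'\|\big].\tag{1}$$

**Definition 2.** *Probabilistic Lipschitzness* (Mangal et al., 2020). For $L\ge0$ and $0\le\alpha\le1$, the predictor $f$ is $(L,r,\alpha)$-Lipschitz if
$$\mathbb P_r\big[|f(x)-f(x')|>L\|x-x'\|\big]\le\alpha.\tag{2}$$

## 4 BOUNDS ON ASTUTENESS

### 4.1 Astuteness of SHAP

A *mask* is a vector $z\in\{0,1\}^d$. It acts by the coordinatewise product $x\odot z$, and $|z|$ is its number of ones. With $e_j$ the $j$th basis vector, SHAP is
$$\phi_j(x)=\sum_{z:\,z_j=0}\frac{|z|!\,(d-|z|-1)!}{d!}\,\big[f(x\odot(z+e_j))-f(x\odot z)\big].\tag{3}$$
The weight of $z$ is the probability that $z$ marks exactly the predecessors of $j$ in a uniformly random ordering of the features. Thus (3) is an average.

The limit $\beta\to\alpha$ refers to a condition in Lemma 1 of Khan et al. For a fixed feature $i$, let $N_k$ be the set of points with exactly $k$ nonzero coordinates, one of which is the $i$th. Put $p_k=\mathcal D(N_k)$. The condition is given in two versions:

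- **(F)** As a formula: $p_k/p_1\to0$ for $k=2,\dots,d$.
- **(W)** In words: the probability that a sample has a zero coordinate tends to $0$.

We read (F) as it is used in their Appendix A.1: the sets $N_k$ carry all the mass, and only their weights $p_k$ vary in the limit. So (F) concentrates the data on $N_1$, the $i$th axis without the origin, while (W) concentrates it on $N_d$. We return to (W) in Section 5.

Define
$$\Delta(x,x')=\max_z\,|f(x\odot z)-f(x'\odot z)|,\qquad \beta=\max\Big\{\alpha,\ \mathbb P_r\big[\Delta(x,x')>L\|x-x'\|\big]\Big\}.$$

**Theorem 1** (Astuteness of SHAP). *Let $f$ be $(L,r,\alpha)$-Lipschitz. Then SHAP satisfies $A_{r,\lambda}\ge1-\beta$ for $\lambda=2d^{1/p}L$, and*
$$\alpha\le\beta\le\alpha+\frac{1-p_1^2}{q}.\tag{4}$$
*Under (F), $\beta\to\alpha$.*

*Proof.* Fix $x,x'$ and put $g(z)=f(x\odot z)-f(x'\odot z)$. By (3), $\phi_j(x)-\phi_j(x')$ is an average of the numbers $g(z+e_j)-g(z)$, each of absolute value at most $2\Delta(x,x')$. Hence
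$$\|\phi(x)-\phi(x')\|\le2d^{1/p}\,\Delta(x,x'),\tag{5}$$
which gives $A_{r,\lambda}\ge1-\beta$.

If $x,x'\in N_1$, every mask either keeps both points or sends both to $0$, so $\Delta(x,x')=|f(x)-f(x')|$. The remaining pairs have $\mathbb P_r$-probability at most $(1-p_1^2)/q$, so (2) gives (4).

Under (F) we have $p_1\to1$. If $r>0$, some segment of the axis of length $r$ holds a fixed fraction $m>0$ of the mass of $N_1$. Then $q\ge(mp_1)^2$, and (4) gives $\beta\to\alpha$. If $r=0$, close points coincide and $\beta=\alpha$. $\square$

Our choice of $\beta$ loses nothing against the original argument. That argument selects a maximizing mask $z^*$ and needs
$$|f(x\odot z^*)-f(x'\odot z^*)|\le L\|x-x'\|$$
to hold with conditional probability at least $1-\beta$. Ours is the smallest $\beta\ge\alpha$ with this property. The original justifies that step by a lemma about one fixed mask, although $z^*$ depends on the pair. Taking the maximum before taking probabilities avoids the problem.

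The next corollary is useful when the data are not concentrated on an axis. Part (a) contains Corollary 1 of Khan et al., on deterministically Lipschitz predictors. Part (b) quantifies their assumption that $\mathcal D$ covers masked inputs.

**Corollary 1.** *Let $f$ be $(L,r,\alpha)$-Lipschitz.*

*(a) Suppose $|f(y)-f(y')|\le L\|y-y'\|$ for every close pair lying in a common coordinate hyperplane. Then $\beta=\alpha$. If the inequality holds for every close pair in $\mathbb R^d$, then $A_{r,\lambda}=1$ for $\lambda=2d^{1/p}L$.*

*(b) Suppose that for each mask $z\ne0$ the law of $x\odot z$ has density at most $\kappa_z<\infty$ with respect to $\mathcal D$. Then $\beta\le\alpha\sum_{z\ne0}\kappa_z^2$.*

*Proof.* Let $B$ be the set of close pairs $(y,y')$ with $|f(y)-f(y')|>L\|y-y'\|$. By (2), $\mathbb P[(x,x')\in B]\le\alpha q$. Masking does not increase distances. So if $x,x'$ are close and $\Delta(x,x')>L\|x-x'\|$, then $(x\odot z,x'\odot z)\in B$ for some $z\neq0$.

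In (a), this $z$ can only be the all-ones mask, so $\beta=\alpha$. If $B$ is empty, we may take $\alpha=0$.

In (b), independence gives $\mathbb P[(x\odot z,x'\odot z)\in B]\le\kappa_z^2\alpha q$. Sum over $z\ne0$ and divide by $q$. The result is also at least $\alpha$, because every $\kappa_z\ge1$. $\square$

### 4.2 Astuteness of "Remove Individual" Explainers and RISE

Write $\mathbf 1$ for the all-ones mask. A remove-individual explainer has $\phi_j(x)=f(x)-f(x\odot(\mathbf 1-e_j))$. RISE has $\phi_j(x)=\mathbb E[f(x\odot z)\mid z_j=1]$, where the law of the random mask does not depend on $x$.

**Theorem 2.** *Let $f$ be $(L,r,\alpha)$-Lipschitz. Then $A_{r,\lambda}\ge1-\beta$ holds for remove-individual explainers with $\lambda=2d^{1/p}L$, and for RISE with $\lambda=d^{1/p}L$.*

*Proof.* In the first case $\phi_j(x)-\phi_j(x')$ is a difference of two values of $g$, so (5) holds. In the second it is an average of values of $g$, so (5) holds without the factor $2$. $\square$

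Khan et al. (2024, Theorem 3) treat RISE only for deterministically Lipschitz predictors. For remove-individual explainers, their Theorem 2 claims the bound $1-\alpha$ with no further assumption. The next section refutes that claim.

## 5 COUNTEREXAMPLES

Definition 2 constrains $f$ only on likely pairs. SHAP also evaluates $f$ on masked points, and making those points rarer weakens the constraint on them.

**Proposition 1** (Failure of the limit under (W)). *Let $d\ge2$, $r>0$ and $\lambda\ge0$. There are a polynomial $f$ and distributions $\mathcal D_\varepsilon$, $0<\varepsilon<1/2$, such that:*

1. *a sample has a zero coordinate with probability at most $\varepsilon$;*
2. *for every mask $z$, the law of $x\odot z$ is absolutely continuous with respect to $\mathcal D_\varepsilon$;*
3. *$f$ is $(L,r,2\varepsilon)$-Lipschitz for every $L\ge0$;*
4. *$A_{r,\lambda}\le2\varepsilon$, both for SHAP and for the remove-individual explainer.*

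*Proof.* Choose $M>2\lambda$ and let $f(x)=Mx_1(1-x_2)$. Let $v=(U,1,\dots,1)$ with $U$ uniform on $(0,r)$. A sample from $\mathcal D_\varepsilon$ is $v$ with probability $1-\varepsilon$. Otherwise it is $v\odot z$ for an independent uniform mask $z$.

Item 1 is immediate. Masking a sample gives a mixture of the laws of the vectors $v\odot z$. Each of these laws has positive weight in $\mathcal D_\varepsilon$, which proves item 2.

Let $E$ be the event that $x,x'$ are distinct points of the segment $(0,r)\times\{1\}^{d-1}$. Such pairs are close, so
$$\mathbb P_r[E]\ge\mathbb P[E]\ge(1-\varepsilon)^2\ge1-2\varepsilon .$$
Since $f$ vanishes on the segment, item 3 follows.

On the segment, the bracket in (3) for $j=1$ equals $Mx_1(1-z_2)$. Feature 2 precedes feature 1 in half of all orderings, so $\phi_1(x)=Mx_1/2$. On $E$ we therefore have
$$\|\phi(x)-\phi(x')\|\ge\tfrac M2|x_1-x_1'|=\tfrac M2\|x-x'\|>\lambda\|x-x'\| .$$
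The remove-individual explainer has $\phi_2(x)=-Mx_1$ on the segment, so it satisfies the same inequality. This proves item 4. $\square$

Now fix $\alpha\in(0,1)$ and $L$, take $\lambda=2d^{1/p}L$, and let $\varepsilon\to0$. The predictor is $(L,r,\alpha)$-Lipschitz once $\varepsilon\le\alpha/2$, the distribution covers its masked inputs, and (W) holds. Yet any number $\beta'$ with $A_{r,\lambda}\ge1-\beta'$ is at least $1-2\varepsilon$. So no valid choice of $\beta'$ tends to $\alpha$.

**Remark.** The convention in (F) that the sets $N_k$ carry all the mass cannot simply be dropped. Take $d=2$, $r=2$, $M>\lambda$ and $f(x)=M(1-x_1)(1-x_2)$. Put mass $\varepsilon$ at $0$ and mass $(1-\varepsilon)/2$ at each of $e_1,e_2$. Then $p_2=0$ for either choice of $i$, and $f$ is $(0,r,2\varepsilon)$-Lipschitz. But SHAP gives $\phi(e_j)=-Me_j$, so $A_{r,\lambda}\le1-(1-\varepsilon)^2/2$, which tends to $1/2$.

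## 6 CONCLUSION AND LIMITATIONS

The astuteness bound for SHAP follows from one pointwise inequality. Its limit under (F) follows from the way masks act on an axis. Neither step needs counting, reweighting or optimization.

Condition (F) is restrictive, since it places almost all the data on one axis, and the more natural condition (W) is insufficient. Corollary 1 applies to dense data, but it needs extra information about the model or the distribution, and the factor in part (b) is at least $2^d-1$. Proposition 1 shows that some extra information is necessary. Finally, our results concern exact attributions with removed features set to zero, and do not account for sampling error in approximations to SHAP.

## References

D. Alvarez-Melis and T. S. Jaakkola. On the robustness of interpretability methods. arXiv:1806.08049, 2018.

I. Covert, S. Lundberg, and S.-I. Lee. Explaining by removing: A unified framework for model explanation. *Journal of Machine Learning Research*, 22, 2021.

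C. Frye, D. de Mijolla, T. Begley, L. Cowton, M. Stanley, and I. Feige. Shapley explainability on the data manifold. In *ICLR*, 2021.

Z. Khan, D. Hill, A. Masoomi, J. Bone, and J. Dy. Analyzing explainer robustness via probabilistic Lipschitzness of prediction functions. In *AISTATS*, PMLR 238:1378–1386, 2024. arXiv:2206.12481.

C. Lin, I. Covert, and S.-I. Lee. On the robustness of removal-based feature attributions. In *NeurIPS*, 2023. arXiv:2306.07462.

S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *NeurIPS*, 2017.

R. Mangal, K. Sarangmath, A. V. Nori, and A. Orso. Probabilistic Lipschitz analysis of neural networks. In *Static Analysis Symposium*, pages 274–309, 2020.

V. Petsiuk, A. Das, and K. Saenko. RISE: Randomized input sampling for explanation of black-box models. arXiv:1806.07421, 2018.

L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, pages 307–317. Princeton University Press, 1953.

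L. Simpson, K. Millar, A. Cheng, C.-C. Lim, and H. G. Chew. Probabilistic Lipschitzness and the stable rank for comparing explanation models. arXiv:2402.18863, 2024.

D. Slack, S. Hilgard, E. Jia, S. Singh, and H. Lakkaraju. Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. In *AIES*, 2020.

M. F. Taufiq, P. Blöbaum, and L. Minorics. Manifold restricted interventional Shapley values. In *AISTATS*, 2023. arXiv:2301.04041.
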